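# ON ESTIMATING THE GLOBAL DEVIATIONS OF ARBITRARY DENSITY FUNCTION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Suppose that a density on the unit cube is known to lie in a given Hölder class and between two given positive bounds. We show that for every estimate of it, however irregular, and every $1\le p<\infty$, the $L_p$ distance from the estimate to the density can be estimated from the same sample, with an error of smaller order than the minimax risk. No observations are held out. Up to a margin of this size, the data therefore reveal whether an $L_p$ confidence ball covers. The corresponding statement for the maximum deviation is false. For $p=2$ and smoothness at least a quarter of the dimension, we find the exact order of the probability of a fixed small relative error, for the worst estimate. A related result, on linear functionals chosen from the data, needs the two bounds but no smoothness. The statistics are obtained from the minimax theorem, and no efficient way of computing them is given.

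*Key words and phrases.* Density function estimates, global measure of deviation, loss estimation, confidence balls, posterior distribution, additional observations.

## 1. Introduction

Let $\mathbf X=(X_1,\dots,X_n)$ be a sample from a density $f$. Bickel and Rosenblatt [4] asked how one can tell how far an estimate lies from $f$ as a whole curve. For kernel estimates they answered with limit laws for the maximum deviation and the integrated squared deviation. Other measures and other estimates have since been treated one at a time, for example in [12], [13] and [14].

We take up the question for all estimates at once. An *estimate* is any jointly measurable function $\hat f(x)=\hat f(x;\mathbf X)$ whose norm, in the $L_p$ space under discussion, is finite. It need not be linear, continuous or stable, and it may involve any amount of tuning and selection. We wish to learn the realized deviation $\|\hat f-f\|_p$ from the observations that produced $\hat f$.

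The density belongs to a known class $\mathcal F$, on which we make one of two assumptions.

**A1.** The members of $\mathcal F$ are densities with respect to a known probability measure $\lambda$ on an arbitrary sample space. They satisfy $a\le f\le 1/a$, where $0<a<1$.

**A2.** The measure $\lambda$ is Lebesgue measure on $[0,1]^d$. The class $\mathcal F$ consists of all densities as in A1 whose derivatives of order $r=\lceil\beta\rceil-1$ satisfy a Hölder condition with exponent $\beta-r$ and constant $L$. Here $\beta,L>0$.

Under A2 we write

$$b=n^{-1/(2\beta+d)},\qquad \varepsilon=b^{\beta},\qquad k=b^{-d}=n\varepsilon^2. \tag{1.1}$$

Thus $b$ is the optimal bandwidth and $\varepsilon$ is the order of the minimax risk in $L_p$. Substituting a good estimate for $f$ gives $\|\hat f-f\|_p$ with an error of order $\varepsilon$, which is useless when $\hat f$ is itself good. Our main result is that one can always do better.

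**THEOREM 1.1.** *Let A2 hold and let $1\le p<\infty$. There are numbers $\eta_n\to0$, depending only on $p$ and $\mathcal F$, such that for every estimate $\hat f$ some statistic $S=S(\mathbf X)$ satisfies*

$$\sup_{f\in\mathcal F}P_f\Big[\,\big|S-\|\hat f-f\|_p\big|>\eta_n\varepsilon\Big]\le\eta_n. \tag{1.2}$$

Every estimate is therefore the center of an honest confidence ball whose radius is its actual error plus $o(\varepsilon)$. Likewise, the best of finitely many estimates can be identified up to $o(\varepsilon)$. Theorem 3.1 shows that there is no such result for $p=\infty$, even on the larger scale of the minimax risk in that norm. The two measures studied in [4] thus differ in kind.

For the quadratic deviation $Q=\|\hat f-f\|_2^2$ we can be quantitative. Put

$$\pi_n(\eta)=\sup_{\hat f}\ \inf_S\ \sup_{f\in\mathcal F}P_f\big[\,|S-Q|>\eta\,\varepsilon(\varepsilon+Q^{1/2})\big].$$

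When $Q$ is of order $\varepsilon^2$, the number $\eta$ measures relative error.

**THEOREM 1.2.** *Let A2 hold with $\beta\ge d/4$. There are positive constants $c,C,\eta_0$ such that, for all large $n$,*

$$\pi_n(\eta)\le C\eta^{-4}k^{-1/2}\log k\qquad(0<\eta\le1), \tag{1.3}$$

$$\pi_n(\eta_0)\ge c\,k^{-1/2}\log k,\qquad \pi_n(\eta_0k^{-1/6})\ge c. \tag{1.4}$$

*In particular, $\pi_n(\eta)$ is of exact order $k^{-1/2}\log k$ for each fixed $\eta\le\eta_0$.*

The relative accuracy that can be guaranteed with high probability lies between $k^{-1/6}$ and $k^{-1/8}(\log k)^{1/4}$. We have not closed this gap. The relative fluctuations in the quadratic limit theorem of [4] are only of the order of the square root of the bandwidth, which corresponds to $k^{-1/2}$.

Earlier methods of estimating a realized loss restrict the estimate. The formula of Stein [22] requires differentiability, and its accuracy depends on the size of the derivatives [3]. Guarantees for deleted estimates rest on stability [8]. Robins and van der Vaart [20] allow any center for an $L_2$ ball, provided it is computed from an independent sample. Lepski, Nemirovski and Spokoiny [16] estimate the $L_p$ distance to a fixed function in white noise. They show that only a logarithmic gain over $\varepsilon$ is possible unless $p$ is an even integer.

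For arbitrary procedures, Gastpar, Nachum, Shafer and Weinberger [10], [11] exhibit learning algorithms whose loss cannot be estimated, and they relate the question to a conditional variance. Theorem 2.1 shows that this cannot happen for the bounded prediction loss of any procedure once A1 holds.

The method is to reduce to a Bayes problem and then to show that, for every prior, a small validation sample would hardly change the posterior quantities that matter. The posterior must then already contain what the validation sample would reveal. Bounds of this kind are known after averaging over the amount of data or over an added perturbation [18], [2]. Such averaging is not available here, because the estimate and the prior may both be tailored to $n$. Instead we compare the sample with one that contains a few artificial observations. This device comes from work on sample amplification [1], which goes back to a question of Le Cam [15].

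Section 2 develops the comparison and treats linear functionals. Sections 3, 4 and 5 concern maximum, quadratic and general integral deviations. The appendices contain an inequality for mixtures of product measures and the minimax reduction. Unless otherwise indicated, $c$ and $C$ are positive constants depending only on $a,\beta,L,d,p$.

## 2. Additional observations

A *prior* will mean a distribution on finitely many members of $\mathcal F$. When one is given, $P$ and $E$ refer to the joint law of $f$ and the observations. By Theorem B1 it is enough to prove bounds that are uniform over priors. Let $n_0=[n/2]$ and $n_1=n-n_0$. Let $\bar f_N$ be the posterior mean of $f$ given $N$ observations.

**PROPOSITION 2.1.** *Let A1 hold, and suppose that some estimate $\tilde f$ based on $X_1,\dots,X_{n_0}$ satisfies*

$$\sup_{f\in\mathcal F}E_f\|\tilde f-f\|_2^4\le\delta^4. \tag{2.1}$$

*Then for every prior and every $m\ge1$,*

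$$E\|\bar f_{n+m}-\bar f_n\|_2^2\le Cm\,\delta^3n^{-1/2}, \tag{2.2}$$

*where $C$ depends only on $a$.*

**PROOF.** Truncate $\tilde f$ to $[a,1/a]$ and divide it by its integral. This multiplies its error by at most a constant, so we may suppose that $\tilde f$ is a density. Let $R_N=E\|\bar f_N-f\|_2^2$ and fix $N\ge n$.

Given $X_1,\dots,X_N$, draw one point from $\tilde f$ and insert it so that it occupies a uniformly chosen position among $n_0+1,\dots,N+1$. Given $f$, the law of the resulting sequence has density

$$W=\frac1{N+1-n_0}\sum_{j=n_0+1}^{N+1}\frac{\tilde f(X_j)}{f(X_j)}$$

with respect to that of a genuine sample of size $N+1$. Applying the rule $\bar f_{N+1}$ to this sequence gives a randomized estimate based on $N$ observations. Its Bayes risk is at least $R_N$. Hence

$$R_N-R_{N+1}\le E\big[(W-1)\,\|\bar f_{N+1}-f\|_2^2\big]. \tag{2.3}$$

Given $f$ and the first $n_0$ observations, the ratios in $W$ are independent with mean one. Therefore

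$$E(W-1)^2\le\frac2nE\int\frac{(\tilde f-f)^2}{f}\,d\lambda\le\frac{C\delta^2}n.$$

Since $\bar f_{N+1}-\tilde f$ is a conditional expectation of $f-\tilde f$, we also have $E\|\bar f_{N+1}-f\|_2^4\le C\delta^4$. The Schwarz inequality now bounds (2.3) by $C\delta^3n^{-1/2}$. The left side of (2.2) equals $R_n-R_{n+m}$, and the result follows by summation. ∎

**THEOREM 2.1.** *Assume A1 and (2.1), and put $\kappa=n\delta^2$. Let $g(x)=g(x;\mathbf X)$ be jointly measurable with $\|g\|_2\le1$. For each $0<\eta\le1$ there is a statistic $S$ with*

$$\sup_{f\in\mathcal F}P_f\Big[\Big|S-\int gf\,d\lambda\Big|>\eta\delta\Big]\le C\eta^{-4}\kappa^{-1/2}\log(2+\kappa),$$

*where $C$ depends only on $a$.*

**PROOF.** Put $D=\int gf\,d\lambda$ and $t=\eta\delta/2$. We may assume $t\le1/a$, since otherwise $S=0$ will do. Fix a prior.

Take $J$ further batches of observations, with $J$ odd, each of size $\lceil256/(at^2)\rceil$. Their total size is $m\le CJt^{-2}$. Given $f$ and $\mathbf X$, the batch averages of $g$ are independent, with mean $D$ and variance at most $t^2/256$. Each is within $t/8$ of $D$ with probability at least $3/4$. By Hoeffding's inequality their median $T$ satisfies $P[|T-D|>t/8]\le e^{-J/8}$.

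At least half of the averages are as far from $D$ as $T$ is, so $E(T-D)^2\le t^2/128$. Consequently $\Delta=(|T-D|-t/8)_+$ has $E\Delta\le te^{-J/16}$.

Let $D^+=\int g\bar f_{n+m}\,d\lambda$, the posterior mean of $D$ given all $n+m$ observations. Since $T$ is a function of these observations,

$$|D^+-D|\le t/4+\Delta+E(\Delta\mid X_1,\dots,X_{n+m}).$$

Thus $P[|D^+-D|>t/2]\le8e^{-J/16}$. On the other hand, by (2.2),

$$P\Big[\Big|D^+-\int g\bar f_n\,d\lambda\Big|>t/2\Big]\le Cm\,t^{-2}\delta^3n^{-1/2}\le CJ\eta^{-4}\kappa^{-1/2}.$$

Let $J$ be the least odd integer exceeding $8\log(2+\kappa)$. The statistic $\int g\bar f_n\,d\lambda$ depends only on $\mathbf X$, and it is within $t$ of $D$ except with probability of the asserted order. Apply Theorem B1. ∎

**REMARK 1.** No smoothness was used. For the class of all densities satisfying A1 we may take $\tilde f=1$ and $\delta=1/a$. Let $g(x;\mathbf X)\in[0,1]$ be the loss that an arbitrary fitted procedure incurs at a new observation $x$. Its prediction error $\int gf\,d\lambda$ can then be estimated to within $t\le1$, except with probability $Ct^{-4}n^{-1/2}\log n$.

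**REMARK 2.** The lower bound in A1 cannot be dropped. The following example is of the kind used in [10]. Let $\lambda$ be uniform on $\{0,1\}^n\times\{0,1\}$. Let $f_\theta(x,y)=2$ if $y=\theta\cdot x \pmod 2$, and $0$ otherwise, with $\theta$ uniform. With probability at least $1/4$ the observed $x$'s have rank $n-1$, and two equally likely values of $\theta$ remain. If $g=f_{\hat\theta}/2$ for one of them, then $\int gf\,d\lambda$ is $1$ or $1/2$ with equal posterior probabilities.

We end this section with some facts about linear estimates under A2. For $1/h$ an integer, divide $[0,1]^d$ into cubes of side $h$. Let $W_h$ be the orthogonal projection onto the functions that are polynomials of degree at most $r$ on each cube. Its kernel $w_h(x,y)$ is bounded by $Ch^{-d}$ and vanishes unless $x$ and $y$ lie in the same cube. By Taylor's theorem, $\|W_hf-f\|_\infty\le Ch^\beta$. Put

$$f_{N,h}(x)=N^{-1}\sum_{j\le N}w_h(x,X_j).$$

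Bernstein's inequality, applied to the finitely many coefficients on a cube $I$, gives

$$P_f\big[\sup\nolimits_I|f_{N,h}-W_hf|>t\big]\le C\exp\{-cNh^d\min(t,t^2)\}. \tag{2.4}$$

From now on $\tilde f=f_{n_0,h}$ with $1/h=\lceil1/b\rceil$. For every $s\ge1$, uniformly over $\mathcal F$,

$$\sup_xE_f|\tilde f(x)-f(x)|^s\le C_s\varepsilon^s,\qquad P_f\big[\|\tilde f-f\|_2>C\varepsilon\big]\le C/k. \tag{2.5}$$

The first bound follows from (2.4). For the second, put $\zeta_j=w_h(\cdot,X_j)-W_hf$. For every $h$ and every $u\in L_2$,

$$\|\zeta_j\|_2^2\le Ch^{-d},\qquad E_f\langle\zeta_1,u\rangle^2\le\|u\|_2^2/a,\qquad E_f\langle\zeta_1,\zeta_2\rangle^2\le Ch^{-d}. \tag{2.6}$$

In $\|\tilde f-W_hf\|_2^2=n_0^{-2}\sum_{j,l}\langle\zeta_j,\zeta_l\rangle$, the diagonal terms total at most $C\varepsilon^2$. The sum of the others has mean zero and variance at most $C\varepsilon^4/k$. Chebyshev's inequality completes the proof of (2.5).

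## 3. The maximum deviation

The minimax risk in the supremum norm is of order $\varepsilon_*=b_*^\beta$, where $b_*=(\log n/n)^{1/(2\beta+d)}$. By (2.4), the error of $f_{n,h}$ is of this order in probability whenever $h\sim Ab_*$. The next result follows from the usual hidden peak argument (compare [17]).

**THEOREM 3.1.** *Let A2 hold, and let $\hat f=f_{n,h}$ with $h\sim Ab_*$. If $A$ is a sufficiently large constant, then*

$$\liminf_{n\to\infty}\ \inf_S\ \sup_{f\in\mathcal F}P_f\Big[\big|S-\|\hat f-f\|_\infty\big|>c\,\varepsilon_*\Big]\ge\tfrac12.$$

**PROOF.** Fix a smooth function $\psi$, supported inside the unit cube, that is odd about the center and has $\max|\psi|=1$. Given a partition into cells of side $s$, let $\psi_i$ be the copy of $\psi$ on the $i$th cell, with the same height. Then

$$1+\tau\sum\nolimits_i\sigma_i\psi_i\in\mathcal F\qquad\text{if }|\sigma_i|\le1\text{ and }0\le\tau\le cs^\beta. \tag{3.1}$$

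Take $s\sim b_*$ and $\tau=c_0\varepsilon_*$. Compare $f=1$ with the uniform mixture of the sampling distributions of the densities $1+\tau\psi_i$. The likelihood ratio has variance at most $s^d\exp(n\tau^2s^d)$, which tends to zero if $c_0$ is small. The two hypotheses therefore merge in total variation.

For large $A$, (2.4) shows that $\|\hat f-1\|_\infty\le\tau/4$ with probability tending to one under $f=1$, and hence also under the mixture. On this event the deviation is at most $\tau/4$ in the first case and at least $3\tau/4$ in the second. A statistic accurate to $\tau/5$ would discriminate between them. ∎

**REMARK.** The undersmoothed band of [4] behaves differently, for a simple reason. A better estimate is available there, and substituting it for $f$ changes the maximum deviation by less than the scale of its limit law. Compare the observation of Bull [6] that undersmoothing obtains exact coverage by adding noise.

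## 4. Quadratic deviations

We prove Theorem 1.2, beginning with the upper bound.

**PROOF OF (1.3).** Write $\hat f-\tilde f=\|\hat f-\tilde f\|_2\,g$ with $\|g\|_2\le1$. Then

$$Q=\|\tilde f-f\|_2^2+2\|\hat f-\tilde f\|_2\,\langle g,\tilde f-f\rangle+\|\hat f-\tilde f\|_2^2. \tag{4.1}$$

The last term is known. The first can be estimated as in [20]. Refine the partition used for $\tilde f$ to one of side $h'$, with $(h')^{-d}$ of order $k^{3/2}$. Let $T$ be the average of

$$\big\langle w_{h'}(\cdot,X_j)-\tilde f,\ w_{h'}(\cdot,X_l)-\tilde f\big\rangle$$

over distinct $j,l>n_0$. Given $\tilde f$, its mean is $\|\tilde f-f\|_2^2-\|f-W_{h'}f\|_2^2$. By (2.6),

$$E_f\big(T-\|\tilde f-f\|_2^2\big)^2\le C\Big(\frac{\varepsilon^2}n+\frac{k^{3/2}}{n^2}+\varepsilon^4k^{-2\beta/d}\Big)\le C\varepsilon^4k^{-1/2}.$$

Here we used $\beta\ge d/4$.

Estimate $\langle g,f\rangle$ by Theorem 2.1 with $\delta=C\varepsilon$, and substitute both estimates in (4.1). For $0<\gamma\le1$, the resulting error is at most $\gamma\varepsilon^2+2\gamma\varepsilon\|\hat f-\tilde f\|_2$, except with probability $C\gamma^{-4}k^{-1/2}\log k$. By (2.5), $\|\hat f-\tilde f\|_2\le Q^{1/2}+C\varepsilon$ except with probability $C/k$. Take $\gamma$ to be a small multiple of $\eta$. ∎

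For the lower bounds we use an estimate that searches a long list of densities. The list is just long enough that a true member is hard to tell from a chance fit. The calculation is the random coding argument of information theory, in the refined form of [19].

**PROOF OF (1.4).** Use $k'=\lceil1/b\rceil^d$ cells in (3.1), and put $f_\sigma=1+\tau\sum\sigma_i\psi_i$ with $\sigma_i=\pm1$. Here $\tau=c_0\varepsilon$, and $c_0\le1/6$ is small enough that $f_\sigma\in\mathcal F$.

*Step 1: one group of cells.* Consider a group of $D\ge k^{1/2}$ cells, and the observations that fall in it. Their law depends only on the signs within the group, which we again denote by $\sigma$. Their likelihood ratio against $f=1$ is $L_\sigma=\prod f_\sigma(X_j)$. Let $\bar L$ be its average over $\sigma$, and let $P_0$ be the law under which $\sigma$ is uniform. Put

$$Z=\log\frac{L_\sigma}{\bar L}=\sum_i\log\frac2{1+e^{-\sigma_i\Lambda_i}},\qquad \Lambda_i=\sum_j\log\frac{1+\tau\psi_i(X_j)}{1-\tau\psi_i(X_j)}.$$

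By symmetry, the law of $Z$ given $\sigma$ does not depend on $\sigma$. Replacing one observation changes $Z$ by at most $C\tau$, and does not change it unless the old or the new point lies in the group. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le CD$. Also

$$E_0Z\le E_0\log L_\sigma\le n\tau^2D/k'\le D/36.$$

With probability tending to one, every cell contains between $n/(2k')$ and $2n/k'$ observations. Given such counts, the $\Lambda_i$ are independent and uniformly asymptotically normal. Their means are bounded, and their variances are bounded away from zero and infinity. So the following event $\mathcal E$ has probability at least $0.9$ for large $n$: at least $cD$ of the $|\Lambda_i|$ lie in $[1,2]$, and the count in the group is within $3n^{1/2}$ of its mean.

Given the data, the signs are independent under $P_0$. We use the Kolmogorov–Rogozin inequality [21] in the following form. If $N$ of the terms in a sum of independent variables put mass at most $1-c$ on every interval of length $1/2$, then the sum puts mass at most $C(cN)^{-1/2}$ on every unit interval. It yields

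$$\sup_xP_0[x\le Z\le x+1\mid\text{data}]\le CD^{-1/2}\qquad\text{on }\mathcal E. \tag{4.2}$$

Since $E_0e^{-Z}=1$, it follows that $P_0[\mathcal E,\ Z<0]\to0$.

Let $1\le\ell\le\frac14\log D$. The bounds on the mean and variance of $Z$ now give an $x\in[0,D/30]$ with

$$P_0[\mathcal E,\ x\le Z\le x+\ell]\ge c\,\ell D^{-1/2}.$$

*Step 2: the list.* Draw $M=\lceil e^{x+\ell}\rceil$ sign vectors independently and uniformly, and let the true $\sigma$ be a randomly chosen member of this list. Given data in $\mathcal E$, any other member $\sigma'$ has $EL_{\sigma'}=\bar L$. By (4.2) it also has

$$P[L_{\sigma'}\ge e^x\bar L\mid\text{data}]=E_0[e^{-Z};Z\ge x\mid\text{data}]\le Ce^{-x}D^{-1/2}=o(1/M).$$

So, with conditional probability at least $1/3$, no other member reaches $e^x\bar L$ and their likelihoods total at most $2M\bar L$.

Let $\hat\sigma$ be the member of largest likelihood, with ties broken in a fixed order. Let $F$ be the event that $\mathcal E$ holds, that $e^x\le L_{\hat\sigma}/\bar L\le M$, and that the likelihoods of all members total at most $3M\bar L$. Let $H$ be the event that the true member is the one selected. We can fix a list such that, when $\sigma$ is drawn from it, the resulting law $P_1$ satisfies

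$$P_1(F\cap H)\ge c\,\ell D^{-1/2}. \tag{4.3}$$

For every event $B$ determined by the data, integration under $f=1$ gives

$$P_1(F\cap H\cap B)=\int_{F\cap B}L_{\hat\sigma}/M\le\int_B\bar L=P_0(B). \tag{4.4}$$

Finally, Hoeffding's inequality gives

$$P_0[\sigma\text{ is within Hamming distance }D/4\text{ of the list}]\le Me^{-D/8}\le e^{-D/16}. \tag{4.5}$$

*Step 3: the first inequality.* Take $D=k'$, $\ell=\frac14\log D$ and $\hat f=f_{\hat\sigma}$. Then $Q\le\varepsilon^2$ always, and $Q=0$ on $H$. Outside the event in (4.5), $Q\ge c_1\varepsilon^2$, where $c_1=c_0^2\|\psi\|_2^2$.

Let $\eta_0<c_1/4$. Given a statistic $S$, put $B=[S<c_1\varepsilon^2/2]$. By (4.4) and (4.5), the error probabilities of $S$ under $P_1$ and $P_0$ have sum at least

$$P_1(F\cap H\cap B^c)+P_0(B)-e^{-D/16}\ge P_1(F\cap H)-e^{-D/16}.$$

By (4.3), this is at least $ck^{-1/2}\log k$.

*Step 4: the second inequality.* Take $G=[k^{1/3}]$ disjoint groups of $D=[k'/G]$ cells, and give any remaining cells the sign $+1$. Take $\ell=1$. In each group, independently, draw the signs from the uniform distribution or from the list, with probability $1/2$ each. The event $F_j$ that $F$ occurs in group $j$ has probability at least $cD^{-1/2}\ge c/G$.

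Given their counts, the groups are independent. Write $\mathrm{po}_\mu$ for the Poisson probabilities, and put $\mu=nD/k'$. The counts of two groups have joint probabilities

$$\mathrm{po}_\mu(y)\,\mathrm{po}_\mu(z)\,\frac{\mathrm{po}_{n-2\mu}(n-y-z)}{\mathrm{po}_n(n)}\le C\,\mathrm{po}_\mu(y)\,\mathrm{po}_\mu(z).$$

By Stirling's formula, a single count has probabilities at least $c\,\mathrm{po}_\mu(y)$ for $|y-\mu|\le3n^{1/2}$. Hence $P(F_j\cap F_l)\le CP(F_j)P(F_l)$ for $j\ne l$. The second moment inequality then gives $P(\bigcup F_j)\ge c$.

If no $F_j$ occurs, let $\hat f=1$. Otherwise, for the first group in which one does, let

$$\hat f=1+G^{1/2}\tau\sum\hat\sigma_i\psi_i,$$

with the sum taken over that group. Again $Q\le\varepsilon^2$. Moreover, $Q$ depends on the signs only through the term

$$-2G^{1/2}\tau^2\|\psi\|_2^2\sum\hat\sigma_i\sigma_i/k'.$$

Its value when $\sigma=\hat\sigma$ on the group is smaller, by at least $c\varepsilon^2k^{-1/6}$, than any value it takes at Hamming distance $D/4$ or more.

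The posterior factors over the groups. On $F_j$ it gives probability at least $1/24$ to $\sigma=\hat\sigma$, and at least $1/4$ to the uniform component. By (4.5), if $\eta_0$ is small, every statistic errs with probability at least $P(\bigcup F_j)/24-Ge^{-D/16}\ge c$. ∎

**REMARK.** The estimates in Steps 3 and 4 can be made rate optimal on all of $\mathcal F$. Replace them by $\tilde f$ whenever $\|\hat f-\tilde f\|_2>C\varepsilon$. By (2.5), this changes the probabilities above by only $O(1/k)$.

## 5. General integral deviations

For a general $p$ the deviation is not an affine function of $f$ and $\|f\|_2^2$, and Proposition 2.1 is no longer enough. We show instead that the values of $f$ at two typical points are nearly independent under the posterior. Assumption A2 holds throughout.

Fix integers $K,M\ge1$. Divide the cube into $m=\lceil1/(Kb)\rceil^d$ equal blocks $I_1,\dots,I_m$. Let $U$ consist of the first $n_0$ observations together with the block labels of the other $n_1$. Let $Y_i$ be the list of those among the last $n_1$ observations that fall in $I_i$, and let $N_i$ be their number. Thus $\mathbf X$ is equivalent to $(U,Y_1,\dots,Y_m)$.

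Given $f$ and $U$, the $Y_i$ are independent samples from the conditional densities $f_i=f1_{I_i}/\int_{I_i}f$. Extend $Y_i$ by further independent draws to a sample $V_i$ of size $MN_i$ from $f_i$.

For a prior and a function $\varphi=\varphi(f,U)$ with values in $[0,1]$, put

$$\bar\varphi=E(\varphi\mid\mathbf X),\qquad \varphi_i^-=E(\varphi\mid U,\ Y_j,\ j\ne i),\qquad \varphi_i^+=E(\varphi\mid\mathbf X,V_i).$$

**PROPOSITION 5.1.** *For fixed $K$ and $M$, uniformly in the prior and in $\varphi$,*

$$\frac1m\sum_{i=1}^mE|\varphi_i^+-\bar\varphi|\to0.$$

**PROOF.** We first show that deleting one block has little effect. We then deduce that enlarging one has little effect.

Fix $A\ge K$. Let $q$ be the estimate $f_{n_0,h}$ with $1/h=\lceil1/(Ab)\rceil$, truncated to $[a,1/a]$. It is a function of $U$. Let $q_i$ be its normalized restriction to $I_i$, and put

$$g_i=f_i/q_i-1,\qquad \Gamma_i=N_i\int g_i^2q_i.$$

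Then $a^4\le1+g_i\le a^{-4}$, $\int g_iq_i=0$, and $\int g_i^2q_i\le C\sup_{I_i}|q-f|^2$.

A block meets at most $2^d$ of the cubes used for $q$. By (2.4), for large $n$, we have $\sup_{I_i}|q-f|\le CA^\beta\varepsilon$ except with probability $C\exp(-cA^{2\beta+d})$. Also $N_i$ is of exact order $n/m$ with probability tending to one. It follows that, for $R=CK^dA^{2\beta}$ and all large $n$,

$$P[\Gamma_i>R]\le\omega,\qquad \omega=C\exp(-cA^{2\beta+d}). \tag{5.1}$$

The purpose of oversmoothing by the factor $A$ is to make $\log(1/\omega)$ grow faster than $R$.

Replace $Y_i$ by a sample of the same size from $q_i$, and apply the rule $\bar\varphi$ to the altered data. The result is a randomized estimate of $\varphi$ that does not use $Y_i$, so its mean squared error is at least that of $\varphi_i^-$. With $W_i=\prod_{y\in Y_i}q_i(y)/f_i(y)$, this says that

$$E(\bar\varphi-\varphi_i^-)^2=E(\varphi-\varphi_i^-)^2-E(\varphi-\bar\varphi)^2\le E\big[(W_i-1)(\varphi-\bar\varphi)^2\big].$$

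Given $f$ and $U$, the $W_i$ are independent with mean one. Their second moments are

$$\Big(1+\int\frac{g_i^2}{1+g_i}\,q_i\Big)^{N_i}\le\exp(\Gamma_i/a^4).$$

Average over $i$, treating the blocks with $\Gamma_i>R$ separately. We obtain

$$\frac1m\sum_iE(\bar\varphi-\varphi_i^-)^2\le E\Big|\frac1m\sum_i(W_i-1)\Big|\le m^{-1/2}e^{R/a^4}+2\omega. \tag{5.2}$$

The left side does not involve $A$. Letting $n\to\infty$ and then $A\to\infty$, we see that it tends to zero.

Now condition on $U$ and the $Y_j$ with $j\ne i$. Let $\nu$ be the resulting posterior multiplied by $\varphi-\varphi_i^-$. It is a signed measure of total variation at most one. Put

$$F_s(y_1,\dots,y_s)=\int\prod_{l\le s}\big(1+g_i(y_l)\big)\,d\nu.$$

By Bayes' formula, the conditional expectations of $|\bar\varphi-\varphi_i^-|$ and $|\varphi_i^+-\varphi_i^-|$ are $\|F_{N_i}\|_1$ and $\|F_{MN_i}\|_1$. The norms are taken under products of $q_i$.

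Deleting from $\nu$ the set $[\Gamma_i>R]$ changes each norm by at most the conditional probability of that set. To what remains we apply Theorem A1 with $J=\lceil e^2MR\rceil$. Taking expectations and using Jensen's inequality gives

$$E|\varphi_i^+-\varphi_i^-|\le P[N_i<J]+\omega+e^{-J/2}+\exp(C'A^{2\beta})\big(E|\bar\varphi-\varphi_i^-|+\omega\big)^{1/4}.$$

Here $C'$ depends on $K$ and $M$ but not on $A$. Average over $i$ and let $n\to\infty$. By (5.2), the upper limit is at most

$$\omega+e^{-J/2}+\exp(C'A^{2\beta})\,\omega^{1/4}.$$

By (5.1), this tends to zero as $A\to\infty$. Together with (5.2), this proves the proposition. ∎

Put $u=(f-\tilde f)/\varepsilon$. By (2.5), the moments of $u(x)$ are bounded uniformly in $x$, $n$ and $f$.

**PROPOSITION 5.2.** *Let $\rho(\mathbf X,x,y)$ be measurable, bounded by one, and Lipschitz in $y$ with constant one. Then, uniformly in $\rho$ and in the prior,*

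$$E\operatorname{Var}\Big(\int\rho(\mathbf X,x,u(x))\,dx\ \Big|\ \mathbf X\Big)\to0.$$

**PROOF.** Put $Z_x=\rho(\mathbf X,x,u(x))$. The quantity in question is

$$\iint E\operatorname{Cov}(Z_x,Z_z\mid\mathbf X)\,dx\,dz.$$

Fix $\gamma>0$ with $1/\gamma$ an integer. We approximate the two variables in different ways.

Let $\xi_x$ be the point of $\Sigma=\{j\gamma:|j|\le\gamma^{-2}\}$ nearest to $u(x)$. It is a function of $(f,U)$, and $|u(x)-\xi_x|\le\gamma+\gamma u(x)^2$. Thus

$$Z_x'=\sum_{s\in\Sigma}\rho(\mathbf X,x,s)\,1[\xi_x=s]$$

satisfies $E|Z_x-Z_x'|\le C\gamma$.

Next take $M=K^{2d}$, and divide each block into $K^{2d}$ cubes of side $h\sim b/K$. For $z\in I_i$ put

$$\check f(z)=(Mn_1)^{-1}\sum_{y\in V_i}w_h(z,y).$$

Given $f$ and $N_i$, its mean is $(N_i/E_fN_i)\,W_hf(z)$. Adding the squared bias, the variance due to $N_i$, and the conditional variance, we find for large $n$ that

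$$E\big(\check f(z)-f(z)\big)^2\le C\Big(h^{2\beta}+\frac mn+\frac1{Mnh^d}\Big)\le C\varepsilon^2\big(K^{-2\beta}+K^{-d}\big).$$

Choose $K$ so that this is at most $\gamma^2\varepsilon^2$. Then

$$Z_z''=\rho\big(\mathbf X,z,(\check f(z)-\tilde f(z))/\varepsilon\big)$$

is a function of $(\mathbf X,V_i)$, and $E|Z_z-Z_z''|\le\gamma$.

Replacing $(Z_x,Z_z)$ by $(Z_x',Z_z'')$ changes the expected conditional covariance by at most $C\gamma$. For $\varphi=1[\xi_x=s]$ we have

$$\operatorname{Cov}(\varphi,Z_z''\mid\mathbf X)=E\big[(\varphi_i^+-\bar\varphi)Z_z''\mid\mathbf X\big].$$

The double integral is therefore at most

$$C\gamma+|\Sigma|\,\sup_\varphi\frac1m\sum_iE|\varphi_i^+-\bar\varphi|.$$

Apply Proposition 5.1, and then let $\gamma\to0$. ∎

**PROOF OF THEOREM 1.1.** Put $v=(\hat f-\tilde f)/\varepsilon$, so that $\|\hat f-f\|_p=\varepsilon\|v-u\|_p$. Let $y^R$ denote the truncation of $y$ to $[-R,R]$, and put $D_R=\|v-u^R\|_p$. Then

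$$E\big|D_R-\|v-u\|_p\big|^p\le E\|u-u^R\|_p^p\le CR^{-p}. \tag{5.3}$$

Put $s=1+\|v\|_p$ and $\chi=((1+|v|)/s)^{p-1}$. Consider

$$\rho(\mathbf X,x,y)=s^{1-p}\big(|v(x)-y^R|^p-|v(x)|^p\big).$$

Both this function and its Lipschitz constant in $y$ are bounded by $C_R\chi(x)$. If $p=1$, then $\chi=1$. If $p>1$, then $\int\chi^{p/(p-1)}\le1$, and so $\int_{[\chi>B]}\chi\le B^{-1/(p-1)}$.

Apply Proposition 5.2 to $\rho\,1[\chi\le B]/(C_RB)$, and then let $B\to\infty$. With $T=\{E(D_R^p\mid\mathbf X)\}^{1/p}$, we obtain

$$E\big[s^{1-p}|D_R^p-T^p|\big]\to0,$$

uniformly in the prior and in $\hat f$.

If $s\le2R+2$, use $|D_R-T|\le|D_R^p-T^p|^{1/p}$. Otherwise $D_R\ge s/2$, and

$$|D_R-T|\le(2/s)^{p-1}|D_R^p-T^p|.$$

It follows that $D_R-T\to0$ in probability, uniformly.

Take $R$ large in (5.3). For each $\eta>0$ and all sufficiently large $n$, every prior and every estimate then admit a statistic $\varepsilon T$ that is within $\eta\varepsilon/2$ of $\|\hat f-f\|_p$, except with probability $\eta/2$. Theorem B1 gives (1.2) with $\eta$ in place of $\eta_n$. Since $\eta$ is arbitrary, the theorem follows. ∎

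**REMARK.** The statistic $S$ uses the rule $\hat f$, and not merely the curve it has produced. This is unavoidable. Suppose that a single function $S(\mathbf X,\hat f(\cdot\,;\mathbf X))$ satisfied (1.2) for all rules. Constant rules would give $S(\mathbf X,f_\sigma)=o_p(\varepsilon)$ under each density $f_\sigma$ of Section 4. The rule that minimizes $S(\mathbf X,f_\sigma)$ over $\sigma$ would then have error $o_p(\varepsilon)$ uniformly on these densities. This contradicts the usual hypercube lower bound.

**APPLICATIONS.** In each of the following, A2 holds, $p<\infty$, and $S$ is as in Theorem 1.1.

(i) *Confidence balls.* The $L_p$ ball with center $\hat f$ and radius $S+\eta_n\varepsilon$ has coverage at least $1-\eta_n$ throughout $\mathcal F$. With the same probability, its radius exceeds the actual error by at most $2\eta_n\varepsilon$.

(ii) *A zero–one law for coverage.* Let a ball have any center $\hat f$ and any data-dependent radius $\hat r$. The following holds outside an event of probability at most $\eta_n$.

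- If $S\le\hat r$, the ball of radius $\hat r+\eta_n\varepsilon$ contains $f$.
- If $S>\hat r$, the ball of radius $\hat r-\eta_n\varepsilon$ does not.

Apart from this margin, the failures of any such procedure form a recognizable set in the sense of Buehler [5]. Averaging (1.2) also shows that, under any prior on $\mathcal F$, the posterior distribution of $\|\hat f-f\|_p/\varepsilon$ is asymptotically degenerate.

(iii) *Selection.* Given $J$ estimates, all computed from the whole sample, choose the one with the smallest $S$. With probability at least $1-J\eta_n$, its error exceeds the smallest of the $J$ errors by at most $2\eta_n\varepsilon$. For $p=1$, compare the method of [7], which needs no smoothness but splits the sample and loses a factor of three.

## Appendix A. On mixtures of product measures

Let $\mu$ be a probability measure. Let $\nu$ be a signed measure, of total variation at most one, on a finite set of functions $g$ satisfying

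$$\int g\,d\mu=0,\qquad 0\le1+g\le H,\qquad N\int g^2\,d\mu\le R.$$

Put $F_s(y_1,\dots,y_s)=\int\prod_{l\le s}(1+g(y_l))\,\nu(dg)$, and take norms under $\mu^s$.

**THEOREM A1.** *If $M,J,N$ are positive integers and $e^2MR\le J\le N$, then*

$$\|F_{MN}\|_1\le(eM)^{J/2}e^{(H+2)R/4}\|F_N\|_1^{1/4}+e^{-J/2}.$$

**PROOF.** Expand the product. Terms belonging to different subsets of the variables are orthogonal. Hence

$$\|F_s\|_2^2=\sum_j\binom sjc_j,\qquad c_j=\Big\|\int g^{\otimes j}\,\nu(dg)\Big\|_2^2\le(R/N)^j.$$

For $j\le J$ we have $\binom{MN}j\le(eM)^J\binom Nj$. For $j>J$ we have

$$\binom{MN}jc_j\le(eMR/j)^j\le e^{-j}.$$

Therefore

$$\|F_{MN}\|_2^2\le(eM)^J\|F_N\|_2^2+e^{-J}.$$

Since $\int(1+g)^3\,d\mu\le1+(H+2)R/N$, Minkowski's inequality gives $\|F_N\|_3^3\le e^{(H+2)R}$. It remains to use $\|F_N\|_2^2\le\|F_N\|_1^{1/2}\|F_N\|_3^{3/2}$ and $\|F_{MN}\|_1\le\|F_{MN}\|_2$. ∎

## Appendix B. The minimax reduction

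**THEOREM B1.** *Let A1 hold. Let $D(\mathbf X,f)$ be measurable in $\mathbf X$, and suppose that $|D(\mathbf X,f)-D(\mathbf X,f')|$ is bounded over $\mathbf X$, $f$ and $f'$. Let $t>0$. If every prior admits a statistic $T$ with $P[|T-D|>t]\le\pi$, then some statistic $S$ satisfies*

$$\sup_{f\in\mathcal F}P_f[|S-D|>2t]\le2\pi.$$

**PROOF.** Subtract $D(\mathbf X,f_0)$ for a fixed $f_0$, and divide by $t$. We may thus assume that $t=1$ and $|D|\le N$ for an integer $N$.

Consider randomized rules that report the integer $j\in[-N,N]$ with probability $\delta_j(\mathbf X)$. They form a convex, weakly compact subset of a finite power of $L_2(\lambda^n)$. The risk

$$\sum_j\int\delta_j\,1[|j-D|>2]\prod_{l\le n}f(x_l)\,d\lambda^n$$

is affine and weakly continuous in the rule. Truncating and rounding $T$ shows that the Bayes risk is at most $\pi$ for every prior.

For a function that is affine in each of two variables ranging over convex sets, the minimum over the first and the supremum over the second may be interchanged, provided the first set is compact and the function is continuous on it [9]. Hence a single rule has risk at most $\pi$ for every $f$.

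Let $S$ be the smallest median of the distribution $\{\delta_j(\mathbf X)\}$. Whenever $|S-D|>2$, this distribution gives mass at least $1/2$ to the integers with $|j-D|>2$. The error probability of $S$ is therefore at most $2\pi$. ∎
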